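# Learning Conditional Independence Differential Graphs From Undersampled Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two stationary Gaussian time series of dimension $p$ have inverse power spectral densities (IPSDs) that differ only on a set of $s$ nodes. Existing methods for learning this differential graph assume that the series are recorded at the rate at which their components interact. We suppose that only every $k$th sample is recorded, with $k$ unknown. The differential graph of the records is then generically complete. We show that the original graph can nevertheless be recovered, with no sparsity or parametric assumption on either spectrum.

A single rank inequality characterizes the node sets that can account for the recorded spectra, and it yields a sharp threshold. If $p\le ks$, every set of $s$ nodes fits the recorded spectra arbitrarily well. If $p>ks$, the changed nodes and the factor $k$ are generically given by explicit formulas. If $p>2ks$, they remain identifiable under unknown sensor noise. When the IPSD difference has finite lag order, its edges are generically identified as well. A polynomial-time algorithm finds the changed nodes from $O(\gamma^{-2}\ln(1/\gamma)\ln p)$ samples for fixed $k$ and $s$, where $\gamma$ is a rank margin. This is optimal up to the factor $\ln(1/\gamma)$. A further step, whose size does not depend on $p$, recovers the edges.

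## I. INTRODUCTION

A conditional independence graph describes which components of a multivariate time series interact directly. For a stationary Gaussian series $x(t)\in\mathbb R^p$ with power spectral density (PSD) $S_x(f)$, nodes $i\ne j$ are joined unless $[S_x^{-1}(f)]_{ij}$ vanishes at all frequencies [2]. When a system is observed in two conditions, giving series $x(t)$ and $y(t)$, the change in its interactions is described by
$$\Delta(f)=S_y^{-1}(f)-S_x^{-1}(f).$$
The support of $\Delta$ is the differential graph. Tugnait [1] estimates it by minimizing a penalized D-trace loss in the frequency domain. Only $\Delta$ needs to be sparse, and the two networks themselves may be dense.

The motivating data in [1] are functional magnetic resonance imaging (fMRI) signals and daily share prices. Both are recorded much more slowly than the underlying interactions take place. Undersampling averages the PSD over aliased frequencies. Averaging does not commute with inversion, so a change at one node spreads to the whole graph. A consistent estimator of the differential graph of the records therefore converges to the wrong graph.

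We ask whether the original differential graph can be learned from the slow records. Neither original PSD can be identified from them. The change, however, is seen through the many nodes that did not change, and the different aliases reach these nodes in different directions. With enough nodes, this locates the change exactly.

### A. Related Work

Direct estimation of a precision matrix difference from independent data was developed in [3], [4]. Time series versions appear in [1] and [5], and inference for them in [6]. Directed difference graphs of linear time series are studied in [7]. These works target the graph at the recorded time scale. Hidden nodes are treated in [8] by a sparse plus low-rank decomposition. Our set of changed nodes is a time series version of the seed set of [9].

Undersampling is a recognized obstacle to connectivity analysis [10]. For one Gaussian autoregression it leads to the classical ambiguity in the choice of roots [11], [12], which [13] proposes to resolve by sparsity. Identification of subsampled autoregressions from non-Gaussian innovations is established in [14], [15]. We use only second-order information and assume no model for either series. We know of no earlier identification result for differential graphs under undersampling.

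Several of our tools come from other fields. Locating a source by testing membership in the range of a matrix is the principle of MUSIC [16]. Bernal [17] locates structural damage from the null space of a difference of flexibility matrices, which is close to our test when $k=1$. Our treatment of sensor noise uses the factor analysis argument of [18]. Our rank computation is the maximal-volume method of [19].

### B. Our Contributions

The starting point is an identity (Lemma 2): the *inverse* of the changed block of $\Delta$ aliases linearly, and its aliased version can be computed from the recorded PSDs. From it we obtain the following results.

- Theorem 1 characterizes, without any genericity assumption, the node sets compatible with two recorded PSDs.
- Theorem 2 gives the sharp threshold $p>ks$ and identifies the changed nodes and the undersampling factor.
- Theorem 3 identifies the edges of a change of finite lag order. For every order other than one, it identifies $\Delta(f)$ itself above the Nyquist frequency, up to an explicit symmetry.
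- Theorems 4 and 5 give a finite-sample guarantee and a nearly matching lower bound for the changed nodes.

### C. Notation and Outline

We write $[p]=\{1,\dots,p\}$ and $\iota=\sqrt{-1}$. For a matrix $A$, the conjugate transpose is $A^H$, the operator norm is $\|A\|$, and $\|A\|_\infty=\max_{i,j}|A_{ij}|$. The submatrix with rows $\mathcal I$ and columns $\mathcal J$ is $A[\mathcal I,\mathcal J]$. A generalized inverse $A^-$ is any matrix with $AA^-A=A$. For $T\subseteq[p]$, the matrix $E_T$ has the coordinate vectors $e_i$, $i\in T$, as its columns. We also use
$$d_m(A)=\inf\{\|A-A'\|_\infty:\operatorname{rank}A'\le m\}.$$
This quantity is 1-Lipschitz in $\|\cdot\|_\infty$, does not increase on passing to a submatrix, and is positive exactly when $\operatorname{rank}A>m$. "Almost every" refers to Lebesgue measure. We repeatedly use that a rational function which is nonzero at one point is nonzero almost everywhere.

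Sec. II treats a single frequency. Sec. III gives the time series model, Sec. IV the estimator and Sec. V the theorems. Sec. VI contains an example. The longer proofs are in the appendices.

## II. AVERAGES OF COMPLEX DIFFERENTIAL GRAPHS

Fix $T\subseteq[p]$ with $s=|T|\ge1$, and put $E=E_T$. Call Hermitian positive definite matrices $(X,Y)$ a *$T$-pair with change $D$* if $Y^{-1}-X^{-1}=EDE^\top$.

### A. A Single Pair

The following standard fact says that a $T$-pair shares its regression on the nodes of $T$.

**Lemma 1.** $(X,Y)$ is a $T$-pair if and only if
$$X=BUB^H+Q,\qquad Y=BVB^H+Q,\tag{1}$$
where $E^\top B=I_s$, $U,V\succ0$, and $Q$ is positive definite on $T^c\times T^c$ and zero elsewhere. The change is then $V^{-1}-U^{-1}$.

*Proof.* List $T$ first. Every $X\succ0$ has a unique such representation, with $B=\binom{I}{\beta}$ and $Q=\operatorname{diag}(0,Q^0)$. Moreover,
$$X^{-1}=EU^{-1}E^\top+[-\beta,\ I]^H(Q^0)^{-1}[-\beta,\ I].$$
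The rows of $X^{-1}$ outside $T$ thus determine $(\beta,Q^0)$ and are determined by it. ∎

### B. An Average of $k$ Pairs

Let $(X_j,Y_j)$, $j\in[k]$, be $T$-pairs with changes $D_j$. Define
$$X=\frac1k\sum_jX_j,\qquad Y=\frac1k\sum_jY_j,\qquad N=X-Y,\qquad r=ks.\tag{2}$$

For $k\ge2$, every entry of $Y^{-1}-X^{-1}$ is nonzero for almost every choice of the $X_j$ and $D_j$. To see this, let $X_1,X_2=I\pm\mathbf 1\mathbf 1^\top/(2p)$ and let the other $X_j$ equal $I$. Take $Y_1^{-1}=X_1^{-1}+e_ie_i^\top$ for some $i\in T$, and $Y_j=X_j$ otherwise. Then $Y^{-1}-X^{-1}$ is a positive multiple of $vv^\top$, where $v=X_1e_i$ has no zero entry.

Although the sparsity is lost, a rank structure survives. Put
$$W_x=[X_1E,\dots,X_kE],\qquad W_y=[Y_1E,\dots,Y_kE].$$

**Lemma 2.**

(i) The range of $[N,\ XE]$ lies in the range of $W_x$. In particular, $\operatorname{rank}[N,\ XE]\le r$.

(ii) We have $\operatorname{rank}N=r$ if and only if $W_x$ has rank $r$ and all $D_j$ are invertible. In that case $N$ and $W_x$ have the same range, and for every generalized inverse,
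$$E^\top XN^-YE=\frac1k\sum_{j=1}^kD_j^{-1}.\tag{3}$$

*Proof.* We have
$$X_j-Y_j=Y_jED_jE^\top X_j=X_jED_jE^\top Y_j.$$
Hence $Y_jE=X_jE(I-D_jE^\top Y_jE)$. The last factor is invertible because $Y_jE$ has rank $s$. Thus $W_y$ is $W_x$ times an invertible matrix.

Let $\mathbf D=\operatorname{diag}(D_1,\dots,D_k)$ and $\mathbf J=[I_s,\dots,I_s]^\top$. Then
$$N=\tfrac1kW_y\mathbf DW_x^H,\qquad XE=\tfrac1kW_x\mathbf J,\qquad YE=\tfrac1kW_y\mathbf J.\tag{4}$$
This proves (i) and the rank and range statements in (ii). Cancelling full-rank factors in $NN^-N=N$ gives $W_x^HN^-W_y=k\mathbf D^{-1}$. The left side of (3) is therefore $k^{-1}\mathbf J^\top\mathbf D^{-1}\mathbf J$. ∎

In particular, a change common to all $k$ pairs is recovered exactly from the two averages, although the individual pairs are unknown.

### C. Converses

The next two results are proved in Appendix A. The first shows that the rank inequality is the only constraint that $T$ imposes.

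**Lemma 3.** If $X,Y\succ0$ and $\operatorname{rank}[X-Y,\ XE]\le ks$, then $(X,Y)$ is a limit of averages of $k$ $T$-pairs.

The second shows that, locally, (3) is all that the averages reveal about the changes.

**Proposition 1.** Let $k\ge2$ and $p\ge2s$. For almost every $(X_j,D_j)_{j\in[k]}$ the following holds. Any Hermitian tuple $(D_j')$ sufficiently close to $(D_j)$ with $\sum_j(D_j')^{-1}=\sum_jD_j^{-1}$ is the tuple of changes of $k$ $T$-pairs with the same averages $X,Y$.

## III. UNDERSAMPLED TIME SERIES: SYSTEM MODEL

### A. Problem Formulation

We observe $\bar x(t)=x(kt)$ and $\bar y(t)=y(kt)$ for $t\in[n]$, where the integer $k\ge1$ is unknown. The records have PSDs
$$X(f)=\frac1k\sum_{j=1}^kS_x\Big(\frac{f+j}k\Big),\qquad Y(f)=\frac1k\sum_{j=1}^kS_y\Big(\frac{f+j}k\Big).\tag{5}$$
We call the frequencies $(f+j)/k$ the aliases of $f$, and put $N(f)=X(f)-Y(f)$.

The set $T$ of *changed nodes* indexes the rows of $\Delta$ that do not vanish identically. Write $s=|T|$, $r=ks$ and $\Delta(f)=ED(f)E^\top$. The edge set $\mathcal E$ consists of the pairs $i\ne j$ with $\Delta_{ij}\not\equiv0$. At each $f$, (5) is an instance of (2), and the right side of (3) becomes
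$$F_D(f)=\frac1k\sum_{j=1}^kD\Big(\frac{f+j}k\Big)^{-1}.\tag{6}$$

Put $z=e^{-\iota2\pi f}$. Let $\mathcal L_q$ be the space of $s\times s$ matrix functions $\sum_{|h|\le q}C_hz^h$ with real coefficients satisfying $C_{-h}=C_h^\top$. These are the changes of lag order at most $q$. The subspace $\mathcal L_q(\mathcal E)$ consists of those supported on the diagonal and on $\mathcal E$. Two autoregressions of order $q$ have $D\in\mathcal L_q$, but this condition does not require either series to be an autoregression.

### B. Model Assumptions

**(A1)** The series $x(t)$ and $y(t)$ are real, zero-mean, stationary and Gaussian, with continuous positive definite PSDs.

**(A2)** We have $1\le s<p$, and $D(f)$ is invertible for almost every $f$.

**(A3)** At lag $\tau$, all entries of the autocovariance matrices of $\bar x$ and $\bar y$ are at most $b_0\rho^{|\tau|}$ in modulus, where $0<\rho<1$.

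For any graph, almost every $D\in\mathcal L_q(\mathcal E)$ satisfies the invertibility in (A2). Assumption (A3) is used only for finite samples. It bounds all entries of $X(f)$ and $Y(f)$ by $\sigma=b_0(1+\rho)/(1-\rho)$.

We also need a notion of genericity for the unchanged part of the network. Add to both IPSDs the same function
$$\Theta(z)=\Theta_0+\Theta_1z+\Theta_1^\top z^{-1},\qquad \Theta_0=\Theta_0^\top,\quad \Theta_0,\Theta_1\in\mathbb R^{p\times p}.\tag{7}$$
This leaves $\Delta$ unchanged. A statement holds for *almost every background* if, for every starting pair, it holds for almost every $\Theta$ that preserves positive definiteness. The starting pair may be dense and nonparametric.

## IV. ESTIMATION

Fix distinct frequencies $f_1,\dots,f_M\in(0,1/2)$. We estimate $X(f)$ by
$$\hat X(f)=\sum_{t,t'\in[n]:\ |t-t'|\le K}\frac{e^{-\iota2\pi f(t-t')}}{n-|t-t'|}\,\bar x(t)\bar x(t')^\top.\tag{8}$$
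Define $\hat Y$ likewise and put $\hat N=\hat X-\hat Y$. When $n\ll p$, these estimates are accurate only entrywise. We therefore compute ranks from small submatrices.

**Algorithm 1: $\operatorname{RANK}(A,\epsilon)$.**

1. Start with $\mathcal I=\mathcal J=\emptyset$.
2. Put $a=|\mathcal I|$ and $Z=A-A[:,\mathcal J]\,A[\mathcal I,\mathcal J]^{-1}A[\mathcal I,:]$. If $\|Z\|_\infty\le2(a+1)^2\epsilon$, return $a$, together with $\mathcal I$ and $\mathcal J$.
3. Add to $\mathcal I$ and $\mathcal J$ the row and column of an entry of $Z$ of largest modulus.
4. While exchanging at most one index of $\mathcal I$ and at most one index of $\mathcal J$ more than doubles $|\det A[\mathcal I,\mathcal J]|$, make such an exchange. Then return to step 2.

**Algorithm 2: Differential graph estimation.** The inputs are the two records and the tuning parameters $K$ and $\epsilon$. Step 4 also uses the order $q$ and a tolerance $\lambda$.

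1. Compute (8) at $f_1,\dots,f_M$.
2. At $f_1$, compute
$$\hat r=\operatorname{RANK}(\hat N,\epsilon),\qquad \hat T=\{i:\operatorname{RANK}([\hat N,\ \hat Xe_i],\epsilon)\le\hat r\},\qquad \hat k=\hat r/|\hat T|.$$
3. At each $f_l$, take $\mathcal I,\mathcal J$ from $\operatorname{RANK}(\hat N,\epsilon)$ and compute
$$\hat F_l=\hat X[\hat T,\mathcal J]\ \hat N[\mathcal I,\mathcal J]^{-1}\ \hat Y[\mathcal I,\hat T].$$
4. Using $\hat k$ in (6), consider the $D'\in\mathcal L_q$ on $\hat T$ with $\max_l\|F_{D'}(f_l)-\hat F_l\|_\infty\le\lambda$. Choose one with the fewest edges and return its edge set $\hat{\mathcal E}$.

The algorithm reports failure if a step is undefined. Steps 1–3 take polynomial time by Lemma 5. Step 4 is an exhaustive search whose size does not depend on $p$ or $n$.

## V. THEORETICAL ANALYSIS

### A. Changed Nodes

For a nonempty $T'\subseteq[p]$, define
$$\operatorname{dist}(T')=\inf\int_0^1\big(\|X(f)-X'(f)\|+\|Y(f)-Y'(f)\|\big)\,df.$$
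The infimum is over all pairs satisfying (A1) whose changed nodes lie in $T'$. Here $X',Y'$ are their PSDs after undersampling by $k$. If $\operatorname{dist}(T')=0$, then knowing the recorded PSDs to any positive accuracy in this norm does not exclude $T'$.

**Theorem 1.** Under (A1), $\operatorname{dist}(T')=0$ if and only if
$$\operatorname{rank}[N(f),\ X(f)E_{T'}]\le k|T'|\quad\text{for all }f.\tag{9}$$
The same holds if the infimum is restricted to finite-order autoregressions.

**Theorem 2.** Assume (A1) and (A2).

(a) If $p\le ks$, then $\operatorname{dist}(T')=0$ for every set $T'$ of $s$ nodes.

(b) If $p>ks$, then for almost every background, $\operatorname{dist}(T')>0$ for every $T'\ne T$ with $1\le|T'|\le s$. Moreover,
$$r=\max_f\operatorname{rank}N(f),\qquad T=\{i:\max_f\operatorname{rank}[N(f),\ X(f)e_i]=r\},\qquad k=r/|T|,$$
and $F_D=E^\top XN^-YE$ at almost every $f$.

(c) If $p>2ks$, then for almost every background, the off-diagonal entries of $X$ and $Y$ determine $k$, $T$ and $F_D$.

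*Remark 1 (Other distortions).* Part (c) covers additive sensor noise that is independent across channels and independent of the signal. Its spectra may be unknown and may differ between the records. By Lemma 1, deleting unchanged nodes does not alter $D$, so any number of them may be hidden; $p$ then counts the recorded nodes. Invertible channelwise filters common to both conditions preserve the graph, so Theorem 2 can be applied to the filtered pair. Such filters need not preserve the lag order.

### B. Edges

It remains to pass from $F_D$ to the graph. By Proposition 1, this requires structure in $D$. For $D\in\mathcal L_q$ with edge set $\mathcal E$, let
$$\mu=\inf_{D'}\ \max_{l\le M}\|F_{D'}(f_l)-F_D(f_l)\|_\infty.$$
The infimum is over all $D'\in\mathcal L_q$ that are invertible at the aliases of the $f_l$ and lack at least one edge of $\mathcal E$. The number $\mu$ depends on neither $p$ nor the background.

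**Theorem 3.** Let $\mathcal E$ be any graph on $T$, and let $M\ge4qs+1$.

(a) For almost every $D\in\mathcal L_q(\mathcal E)$, we have $\mu>0$. Thus $\mathcal E$ is the unique smallest edge set of any $D'\in\mathcal L_q$ with $F_{D'}=F_D$.

(b) Let $q\ne1$. For almost every $D\in\mathcal L_q(\mathcal E)$, every $D'\in\mathcal L_q$ with $F_{D'}=F_D$ equals $D$ when $k$ is odd. When $k$ is even, $D'(f)$ equals $D(f)$ or $D(f+1/2)$ on each connected component.

(c) Let $D^0(f)$ be any continuous change supported on the diagonal and on $\mathcal E$, with no bound on its order. For almost every $\Xi\in\mathcal L_0(\mathcal E)$, the entry $[F_{D^0+\Xi}(f_1)]_{ij}$ is nonzero exactly when $i$ and $j$ lie in the same connected component.

The proof also shows that a generic $F_D$ has exactly $2qs$ poles, so it determines $q$. Consequently, if two generic finite-order changes with generic backgrounds both satisfy $p>ks$ and have the same recorded PSDs, then they have the same undersampling factor and the same differential graph.

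### C. Sample Size

Define the rank margin
$$\gamma=\min_{l\le M}\ \min_{i\notin T}\ d_r\big([N(f_l),\ X(f_l)e_i]\big).$$
Suppose that $p>r$ and that $D$ is invertible at the aliases of the $f_l$. Then $\gamma>0$ for almost every background, by Lemmas 2 and 4.

**Theorem 4.** Assume (A1)–(A3) and $\gamma>0$. There is a constant $C$, depending only on $b_0$ and $\rho$, with the following property. Let $0<\eta<1/2$ and
$$0<\epsilon\le\min\Big\{1,\frac{\gamma}{18r^2}\Big\},\qquad K=\lceil C\ln(2/\epsilon)\rceil,\qquad n\ge\frac{CK\ln(Mp/\eta)}{\epsilon^2}.$$
Then, with probability at least $1-\eta$, we have $\hat T=T$, $\hat k=k$ and
$$\max_l\|\hat F_l-F_D(f_l)\|_\infty\le\bar\epsilon:=152\,r^4\sigma^2\epsilon/\gamma^2.$$
If also $D\in\mathcal L_q$ and $\bar\epsilon\le\lambda<\mu/2$, then $\hat{\mathcal E}=\mathcal E$ on the same event.

**Theorem 5.** Fix $k$, $s$ and $f_1,\dots,f_M$. There are positive constants $b_0,\rho,c,p_0$, depending only on these, such that the following holds. Let $0<\gamma_0\le c$, $p\ge p_0$ and $n\le c\gamma_0^{-2}\ln p$. Then every estimator of $T$ errs with probability at least $1/2$ for some pair of independent series satisfying (A1)–(A3), with constant $D$ and $\gamma\ge\gamma_0$.

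*Remark 2 (The margin).* The margin need not deteriorate as $p$ grows. At one frequency, suppose that $X$ and $Y$ have eigenvalues in $[1/\kappa,\kappa]$, and that some $r\times r$ submatrix $N[\mathcal I,\mathcal J]$ has least singular value $\gamma_1>0$. The Cauchy–Schwarz inequality gives
$$\sum_i\|N[i,\mathcal J]\|\,\|X[\mathcal I,i]\|\le r\kappa^2.$$
Hence, for all but $2r\kappa^3/\gamma_1$ nodes $i$, the Schur complement $X_{ii}-N[i,\mathcal J]N[\mathcal I,\mathcal J]^{-1}X[\mathcal I,i]$ has modulus at least $1/(2\kappa)$. The margin of these nodes is bounded below in terms of $r$, $\kappa$ and $\gamma_1$ alone. On the other hand, $\gamma_1$ can be small if the memory of the series is much shorter than $k$, or if the changed nodes are only weakly coupled to each other node.

## VI. AN EXAMPLE

Let $p=3$ and $k=2$. Let $x_1,w_2,w_3$ be independent white noises of unit variance, and put $x_i(t)=x_1(t-1)+w_i(t)$ for $i=2,3$. Define $y$ in the same way, except that $y_1$ has variance $v\ne1$. Then $\Delta=(v^{-1}-1)e_1e_1^\top$, so only node 1 changes. Both records are white, with
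$$X=\begin{pmatrix}1&0&0\\0&2&1\\0&1&2\end{pmatrix},\qquad N=(1-v)\begin{pmatrix}1&0&0\\0&1&1\\0&1&1\end{pmatrix}.$$
The recorded IPSD difference involves all three nodes. It contains the spurious edge $\{2,3\}$ with weight $(1-v)/(3+6v)$.

In contrast, $N$ has rank two, and only the first column of $X$ lies in its range. The formulas of Theorem 2(b) give $T=\{1\}$, $k=2$ and $F_D=v/(1-v)$, which is the inverse of the true change. If node 3 is deleted, then $p=ks$, and either remaining node alone satisfies (9).

## VII. CONCLUSION

Undersampling destroys the sparsity of a differential graph but leaves a rank structure from which the graph can be recovered. Generically, the changed nodes are separated from all other sets of the same size exactly when $p>ks$. Above this threshold, changes of finite lag order also have identifiable edges, and for fixed margins the sample size is logarithmic in $p$.

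Two questions remain open. For changes of infinite order we identify the connected components, but not the edges within them. We also have no algorithm for the final edge search that is polynomial in $s$.

## APPENDIX A. PROOFS OF LEMMA 3 AND PROPOSITION 1

*Proof of Lemma 3.* Put $N=X-Y$. Let $\mathcal V$ be the range of $X^{-1/2}[N,\ XE]$, with dimension $d$ and orthogonal projector $\Pi$. Then $s\le d\le ks$. The space $\mathcal V$ contains the range of the Hermitian matrix $X^{-1/2}NX^{-1/2}$. It therefore has an orthonormal basis $v_1,\dots,v_d$ of eigenvectors of that matrix.

Put $g_m=X^{1/2}v_m$ and $Q_0=X^{1/2}(I-\Pi)X^{1/2}\succeq0$. Then
$$X=\sum_mg_mg_m^H+Q_0,\qquad Y=\sum_m\theta_mg_mg_m^H+Q_0,$$
where $\theta_m=v_m^HX^{-1/2}YX^{-1/2}v_m>0$. Also $Q_0E=0$, because the columns of $X^{1/2}E$ lie in $\mathcal V$.

Perturb the $g_m$ slightly so that any $s$ of the vectors $E^\top g_m$ are linearly independent. Put $Q=Q_0+\delta(I-EE^\top)$ with $\delta>0$ small. Cover $[d]$ by $k$ sets $\mathcal I_j$ of size $s$, and let $c_m$ be the number of these sets containing $m$. Define
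$$X_j=\sum_{m\in\mathcal I_j}\frac k{c_m}g_mg_m^H+Q,\qquad Y_j=\sum_{m\in\mathcal I_j}\frac k{c_m}\theta_mg_mg_m^H+Q.$$
With $G_j=[g_m]_{m\in\mathcal I_j}$, these have the form (1) for $B=G_j(E^\top G_j)^{-1}$. They are therefore $T$-pairs. Their averages tend to $(X,Y)$ as the perturbations vanish. ∎

*Proof of Proposition 1.* First let $k=2$, and write the two pairs as in (1). Consider the following equations in Hermitian $U_j',V_j'$ and complex $s\times s$ matrices $\Lambda_j$:
$$\begin{aligned}
&\textstyle\sum_jU_j'=U_1+U_2, &&\textstyle\sum_jV_j'=V_1+V_2,\\
&\textstyle\sum_j\Lambda_jU_j'=U_2, &&\textstyle\sum_j\Lambda_jV_j'=V_2,\\
&\textstyle\sum_j\Lambda_j(U_j'-V_j')\Lambda_j^H=U_2-V_2,\qquad &&(V_1')^{-1}-(U_1')^{-1}=D_1'.
\end{aligned}$$
These are $8s^2$ real equations in $8s^2$ real unknowns. When $D_1'=D_1$, they are solved by the original matrices with $\Lambda_1=0$ and $\Lambda_2=I$.

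The Jacobian determinant at this solution is rational in $(U_j,V_j)$. We check that it is nonzero at $U_1=U_2=I$, $V_1=2I$, $V_2=3I$. For a vector in the kernel, the first two equations give $\dot U_2=-\dot U_1=:H$ and $\dot V_2=-\dot V_1$. The last gives $\dot V_2=4H$. The third and fourth give $\dot\Lambda_1=H$ and $\dot\Lambda_2=-2H$. The fifth then reads $8H-3H=0$, so the kernel is trivial. For almost every $(U_j,V_j)$, the implicit function theorem therefore gives a nearby solution for every $D_1'$ near $D_1$.

Put $B_j'=B_1+(B_2-B_1)\Lambda_j$. By the first five equations, the sums $\sum_jB_jU_jB_j^H$ and $\sum_jB_jV_jB_j^H$ both change by the same matrix,
$$(B_2-B_1)\Big(\sum_j\Lambda_jU_j'\Lambda_j^H-U_2\Big)(B_2-B_1)^H.$$
This matrix is small and supported on $T^c\times T^c$. Subtracting it from $Q_1$ gives two $T$-pairs with the original averages. Since $p\ge2s$, almost every choice has $\operatorname{rank}N=2s$. By (3), the sum of the inverse changes is then preserved, which forces the second change to be $D_2'$.

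For general $k$, apply this step to the indices $(1,2),(2,3),\dots,(k-1,k)$ in turn. Its conditions are open, and its solution depends continuously on the data, so all the steps are possible when $(D_j')$ is close enough to $(D_j)$. ∎

## APPENDIX B. TECHNICAL LEMMAS AND PROOFS OF THEOREMS 1–5

### A. Changed Nodes

*Proof of Theorem 1.* Suppose that $\operatorname{dist}(T')=0$. Some sequence of competitors $(X',Y')$ then converges to $(X,Y)$ almost everywhere. Each competitor satisfies (9) by Lemma 2(i). The rank inequality is a closed condition and $X,Y$ are continuous, so (9) holds at every $f$.

Conversely, assume (9) and fix $\delta>0$. Partition $(0,1/2)$ into finitely many intervals on which $X$ and $Y$ vary by less than $\delta$. For each interval, Lemma 3 gives $T'$-pairs $(X_j,Y_j)$ whose averages are within $2\delta$ of $X$ and $Y$ throughout that interval. For $f$ in the interval, set
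$$S_x'((f+j)/k)=X_j,\qquad S_y'((f+j)/k)=Y_j.$$
These frequencies and their negatives partition the circle, apart from finitely many points. Extend the definition by $S'(-f)=\overline{S'(f)}$. We obtain positive definite step functions whose inverses differ only on $T'\times T'$.

Now replace the two inverses by their Fejér means. These are trigonometric polynomials with real matrix coefficients. They obey the same uniform eigenvalue bounds, and their difference is still supported on $T'\times T'$. By the matrix Fejér–Riesz theorem, they are IPSDs of stable autoregressions. They converge almost everywhere, so dominated convergence gives $\operatorname{dist}(T')\le4\delta$. ∎

**Lemma 4.** Fix $f\in(0,1/2)$, and form $W_x$ from the values of $S_x$ at the aliases of $f$. For almost every background:

(i) if $p\ge r$, every $r\times r$ minor of $W_x$ is nonzero;

(ii) if $p\ge r+1$, then $[W_x,\ Xe_i]$ has rank $r+1$ for all $i\notin T$;

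(iii) if $p\ge r+2$, then $[W_x,\ Xe_i,\ e_i]$ has rank $r+2$ for all $i\notin T$.

*Proof.* Put $z_j=e^{-\iota2\pi(f+j)/k}$. We have $X_j=(P_j+\Theta(z_j))^{-1}$ for fixed matrices $P_j$. Each assertion concerns finitely many minors that are rational in $\Theta$, so it suffices to make each required minor nonzero at one point. On replacing $\Theta$ by $t\Theta$, we have $tX_j\to\Theta(z_j)^{-1}$ as $t\to\infty$. We may therefore take $P_j=0$.

Let $\Theta(z)=(5-z-z^{-1})I-A$, where $A$ is the adjacency matrix of a disjoint union of paths. Then $X_j=(t_jI-A)^{-1}$, where $t_j=5-z_j-z_j^{-1}\ge3$. The $t_j$ are distinct because $2f$ is not an integer.

For (i), fix a set $\mathcal I$ of $r$ rows. Choose $s$ disjoint paths, one starting at each node of $T$, whose last $k$ nodes together form $\mathcal I$. A path has $k$ nodes if its start lies in $\mathcal I$, and $k+1$ nodes otherwise. Leave all other nodes isolated. On a path with nodes $1,\dots,m$,
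$$[(tI-A)^{-1}]_{a1}=\chi_{m-a}(t)/\chi_m(t),$$
where $\chi_a$ is the characteristic polynomial of the $a$-node path, which is monic of degree $a$. After reordering, $W_x[\mathcal I,:]$ is block diagonal with blocks
$$[\chi_a(t_j)/\chi_m(t_j)]_{0\le a<k,\ j\in[k]}.$$
Each block is equivalent to a Vandermonde matrix and is invertible.

For (ii), choose $\mathcal I\supseteq T$ with $i\notin\mathcal I$. Then $W_x$ vanishes outside the rows $\mathcal I$, whereas $X_{ii}>0$. For (iii), also join $i$ to another node $i'\notin\mathcal I$. Then $X_{i'i}=k^{-1}\sum_j(t_j^2-1)^{-1}>0$, which gives the additional rank. ∎

*Proof of Theorem 2.* Part (a) follows from Theorem 1, since the matrix in (9) has only $p$ rows.

For (b) and (c), use Fubini's theorem and conjugate symmetry. For almost every background, Lemma 4 holds at almost every $f$. By (A2), $D$ is also invertible at all aliases of almost every $f$. At such a frequency, Lemma 2 shows that $N$ has rank $r$ and that (3) holds. By Lemma 4(ii), $Xe_i$ lies in the range of $N$ exactly when $i\in T$. At all frequencies, $\operatorname{rank}[N,\ XE]\le r$. This proves the formulas in (b).

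If $|T'|<s$, then (9) fails because $r>k|T'|$. If $|T'|=s$ and $T'\ne T$, then it fails because $T'$ contains a node outside $T$. Theorem 1 now gives $\operatorname{dist}(T')>0$.

For (c), work at one of the frequencies above. By (4) and Lemma 4(i), every $r\times r$ minor of $N$ is nonzero. Since $p\ge2r+1$, the number $r$ is the largest size of an invertible submatrix of $N$ with disjoint row and column sets. For each $i$, choose such sets $\mathcal I,\mathcal J$ avoiding $i$. Then
$$N_{ii}=N[i,\mathcal J]\,N[\mathcal I,\mathcal J]^{-1}N[\mathcal I,i].$$
Thus the off-diagonal entries determine $N$.

By Lemma 4(iii), $i\in T$ exactly when $Xe_i\in\operatorname{range}N+\mathbb Ce_i$. This test does not involve $X_{ii}$. By Lemma 4(i), $e_i\notin\operatorname{range}N$. For $i\in T$, the entry $X_{ii}$ is therefore the unique value that puts $Xe_i$ in the range of $N$. We now know $T$, $k=r/s$, $XE$ and $YE=XE-NE$, and (3) gives $F_D$. ∎

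### B. Edges

*Proof of Theorem 3.* For (c), the inverse of the change is block diagonal along the components, and so is its average (6). Within a component, the entry is rational in $\Xi$. Take $\Xi=t(I+L)$, where $L$ is the graph Laplacian. Then $tF_{D^0+\Xi}(f_1)\to(I+L)^{-1}$ as $t\to\infty$, and this limit is positive within components. This proves (c).

If $q=0$, then $F_D=D^{-1}$, and (a) and (b) follow from continuity of inversion. Assume from now on that $q\ge1$, and put $u=2qs$.

*Step 1: Partial fractions.* Regard $D$ as a function of $z$, so that
$$F_D(\zeta)=\frac1k\sum_{z^k=\zeta}D(z)^{-1},\qquad \zeta=e^{-\iota2\pi f}.$$
Put $a(z)=z^{qs}\det D(z)$ and $A(z)=z^{qs}\operatorname{adj}D(z)$, so that $D^{-1}=A/a$. The polynomial $a$ has degree at most $u$, and $A$ contains only the powers $z^q,\dots,z^{u-q}$. Define
$$b(\zeta)=\prod_{z^k=\zeta}a(z),\qquad B(\zeta)=b(\zeta)F_D(\zeta).$$
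As functions of $z$, both are polynomials of degree at most $ku$ that are invariant under multiplication of $z$ by a $k$th root of unity. They are therefore polynomials in $\zeta$ of degree at most $u$. The roots of $b$ are the $k$th powers of the roots of $a$.

Call $D$ *simple* if $a$ has $u$ nonzero roots $\alpha_1,\dots,\alpha_u$ with distinct $k$th powers. For simple $D$, expanding $A/(za)$ in partial fractions gives
$$D(z)^{-1}=\sum_mR_m\frac z{z-\alpha_m},\qquad R_m=\frac{A(\alpha_m)}{\alpha_ma'(\alpha_m)}.$$
Each $R_m$ is nonzero, because the adjugate is nonzero at a simple zero of the determinant. Averaging over $z^k=\zeta$ gives
$$F_D(\zeta)=\sum_mR_m\frac\zeta{\zeta-\alpha_m^k}.\tag{10}$$
For a vector $\omega=(\omega_1,\dots,\omega_u)$ of $k$th roots of unity, define
$$\Phi_\omega(z)=\sum_mR_m\frac z{z-\omega_m\alpha_m}.$$

*Step 2: The possible competitors.* Let $D$ be simple and invertible at the aliases of the $f_l$. Suppose that $D^{(\nu)}\in\mathcal L_q$ and $F_{D^{(\nu)}}(f_l)\to F_D(f_l)$ for every $l$. We claim that, along a subsequence, $D^{(\nu)}$ is simple and $(D^{(\nu)})^{-1}$ converges to some $\Phi_\omega$ away from its poles.

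Rescale $(b^{(\nu)},B^{(\nu)})$ to have a coefficient vector of unit length, and pass to a limit $(b^*,B^*)\ne0$. The polynomial $bB^*-b^*B$ has degree at most $2u$ and vanishes at $M\ge2u+1$ points. Hence $B^*=b^*F_D$, and in particular $b^*\ne0$. By (10), $b^*$ vanishes at all $u$ points $\alpha_m^k$. It thus has degree $u$ and simple roots.

It follows that the roots of $b^{(\nu)}$ converge to the $\alpha_m^k$, and that the residues of $B^{(\nu)}/b^{(\nu)}$ converge to those of $F_D$. So $D^{(\nu)}$ is eventually simple, and $R_m^{(\nu)}\to R_m$ by (10). Along a further subsequence, $\alpha_m^{(\nu)}\to\omega_m\alpha_m$ for some $\omega$. This proves the claim.

*Step 3: A genericity principle.* Choose distinct real numbers $c_{ih}>1$ for $i\in T$ and $h\in[q]$, and put $w_{ih}=c_{ih}+c_{ih}^{-1}$. The diagonal matrix $D^\circ$ with
$$D^\circ_{ii}(z)=\prod_{h=1}^q(z+z^{-1}-w_{ih})$$
has the distinct positive roots $c_{ih}^{\pm1}$, so it is simple. Simplicity is the nonvanishing of a polynomial in the coefficients of $D$. Hence almost every $D\in\mathcal L_q(\mathcal E)$ is simple. Almost every such $D$ is also invertible at the aliases of the $f_l$.

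Let $\psi$ be a polynomial in the $\alpha_m$, the entries of the $R_m$ and some auxiliary variables. Suppose that $\psi$ is invariant under relabelling the pairs $(\alpha_m,R_m)$. Multiplying it by a power of $\prod_m\alpha_ma'(\alpha_m)$ gives a polynomial in the coefficients of $D$ and the roots that is symmetric in the roots. Thus $\psi$ is rational in the coefficients of $D$ and is defined at every simple $D$. If $\psi\not\equiv0$ for one simple $D\in\mathcal L_q(\mathcal E)$, then $\psi\not\equiv0$ for almost every such $D$.

*Step 4: Proof of (a).* Fix an edge $\{i,j\}$. Apply Step 3, with auxiliary variable $z$, to
$$\psi=\prod_\omega\Big[\operatorname{adj}\Big(\Phi_\omega(z)\prod_m(z^k-\alpha_m^k)\Big)\Big]_{ij}.$$
As a test point, add a small nonzero constant to the $(i,j)$ and $(j,i)$ entries of $D^\circ$. Then every $\Phi_\omega$ is diagonal apart from the block $\{i,j\}$, and
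$$[\operatorname{adj}\Phi_\omega]_{ij}=-[\Phi_\omega]_{ij}\prod_{v\ne i,j}[\Phi_\omega]_{vv}.$$
The poles $\omega_m\alpha_m$ are distinct. An entry of $\Phi_\omega$ therefore vanishes identically only if the same entry of $D^{-1}$ does. This is the case for none of the factors above. Hence, for almost every $D$, we have $[\operatorname{adj}\Phi_\omega]_{ij}\not\equiv0$ for all $\omega$ and all edges.

Suppose that $\mu=0$ for such a $D$. There is then a sequence as in Step 2 with $D^{(\nu)}_{ij}\equiv0$ for one fixed edge. But
$$[\operatorname{adj}((D^{(\nu)})^{-1})]_{ij}=D^{(\nu)}_{ij}/\det D^{(\nu)}\equiv0.$$
Passing to the limit gives $[\operatorname{adj}\Phi_\omega]_{ij}\equiv0$, a contradiction.

*Step 5: Proof of (b).* Let $q\ge2$ and $F_{D'}=F_D$. Applying Step 2 to a constant sequence shows that $D'$ is simple and $(D')^{-1}=\Phi_\omega$. This function is $O(z^{-2})$ at infinity, so its residues sum to zero:
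$$\sum_m\omega_m\alpha_mR_m=0.\tag{11}$$
Each root belongs to one connected component, and (11) splits accordingly. We may thus assume that the graph is connected.

We show that, for almost every $D$, (11) forces $\omega$ to be constant. Apply Step 3 to the product of $\operatorname{tr}(H\sum_m\omega_m\alpha_mR_m)$ over nonconstant $\omega$, with auxiliary matrix $H$. It suffices to find one simple $D$ for which (11) fails for all nonconstant $\omega$. We take $D=D^\circ+\delta A_{\mathcal E}$, where $A_{\mathcal E}$ is the adjacency matrix, the $c_{ih}$ are generic, and $\delta\ne0$ is small. Its roots are close to those of $D^\circ$ and are grouped by node.

Suppose first that $\omega$ is nonconstant on the roots of some node $i$. Write $\omega_h^\pm$ for its values at $c_{ih}^{\pm1}$. At $\delta=0$, the $(i,i)$ entry of the sum in (11) is
$$\sum_h\frac{\omega_h^+c_{ih}^2-\omega_h^-}{(c_{ih}^2-1)\prod_{h'\ne h}(w_{ih}-w_{ih'})}.$$
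If this vanished identically in the $c_{ih}$, letting $c_{ih}\to1$ would give $\omega_h^+=\omega_h^-$. Letting $w_{ih}\to w_{ih'}$ would then give $\omega_h^+=\omega_{h'}^+$. So the entry is nonzero for generic $c_{ih}$, and it stays nonzero for small $\delta$.

Otherwise, $\omega$ takes one value $\omega^{(v)}$ on each node $v$, and $\omega^{(i)}\ne\omega^{(j)}$ for some edge $\{i,j\}$. On fixed small circles around the roots of $D^\circ$,
$$[D^{-1}]_{ij}=-\frac{\delta}{D^\circ_{ii}D^\circ_{jj}}+O(\delta^2).$$
By contour integration, the $(i,j)$ entry of the sum in (11) is $-\delta(\omega^{(i)}-\omega^{(j)})\xi+O(\delta^2)$. Here $\xi$ is the sum of the residues of $1/(D^\circ_{ii}D^\circ_{jj})$ at the roots of $D^\circ_{ii}$; its residues at the roots of $D^\circ_{jj}$ sum to $-\xi$. Explicitly,
$$\xi=\sum_h\ \prod_{h'\ne h}(w_{ih}-w_{ih'})^{-1}\prod_{h'}(w_{ih}-w_{jh'})^{-1}.$$
This has a pole at $w_{i1}=w_{j1}$, so it is generically nonzero. Again (11) fails.

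Thus $\omega$ is a constant $\omega_0$, and $D'(z)=D(z/\omega_0)$. The coefficient of $z$ in $D$ is nonzero for almost every $D$, and both $D$ and $D'$ have real coefficients. Hence $\omega_0=\pm1$, and $-1$ is possible only for even $k$. ∎

### C. Sample Size

The next lemma adapts the argument of [19] to locally maximal volume.

**Lemma 5.** Let $\|A-A^0\|_\infty\le\epsilon$, and let $a=\operatorname{RANK}(A,\epsilon)$.

(i) If $\operatorname{rank}A^0\le m$, then $a\le m$.

(ii) If $d_m(A^0)>(2(m+1)^2+1)\epsilon$, then $a>m$.

(iii) If $a\ge1$, the algorithm makes at most $a\log_2(a\|A\|_\infty/\epsilon)$ exchanges.

*Proof.* Suppose that step 2 is reached with $|\mathcal I|=m$, and that $Z_{ij}\ne0$. Let $A^+$ be $A[\mathcal I,\mathcal J]$ bordered by row $i$ and column $j$. Then
$$|\det A^+|=|Z_{ij}|\,|\det A[\mathcal I,\mathcal J]|.$$
By step 4, each cofactor of $A^+$ has modulus at most $2|\det A[\mathcal I,\mathcal J]|$. Hence $\|(A^+)^{-1}\|\le2(m+1)/|Z_{ij}|$.

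Under the hypothesis of (i), $A^+$ is within $(m+1)\epsilon$ of a singular matrix in operator norm. Therefore $|Z_{ij}|\le2(m+1)^2\epsilon$, and the algorithm stops. For (ii), stopping with $a\le m$ would give
$$d_m(A^0)\le\|Z\|_\infty+\epsilon\le(2(m+1)^2+1)\epsilon.$$
For (iii), each enlargement multiplies the modulus of the determinant by more than $\epsilon$, and each exchange multiplies it by more than two. Its final value is at most $(a\|A\|_\infty)^a$. ∎

*Proof of Theorem 4.* By (A3), the entrywise bias of (8) is at most $2b_0\rho^{K+1}/(1-\rho)$. This is at most $\epsilon/4$ when $C$ is large.

Each entry of (8) is a bilinear form in two recorded channels, whose joint covariance matrix has norm at most $2\sigma$. Since $n\ge2K$, the matrix of the form has operator norm and squared Frobenius norm at most $6K/n$. The Hanson–Wright inequality [20] states that, for a standard Gaussian vector $g$ and a real matrix $H$,
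$$P\big(|g^\top Hg-\operatorname{tr}H|>t\big)\le2\exp\big(-c\min\{t^2/\|H\|_F^2,\ t/\|H\|\}\big).$$
Thus the real or imaginary part of an entry deviates from its mean by more than $\epsilon/8$ with probability at most $2\exp(-c'n\epsilon^2/K)$, where $c'$ depends only on $\sigma$. By a union bound, with probability at least $1-\eta$, all entries of $\hat X-X$ and $\hat Y-Y$ are at most $\epsilon/2$ at every $f_l$. We work on this event.

*Nodes.* Appending a column raises the rank by at most one, so $d_{r-1}(N)\ge\gamma$. With Lemma 2(i), this gives $\operatorname{rank}N=r$. We also have
$$(2(r+1)^2+1)\epsilon\le9r^2\epsilon\le\gamma/2.$$
Lemma 5 now gives $\operatorname{RANK}(\hat N,\epsilon)=r$ at every $f_l$. It also shows that $\operatorname{RANK}([\hat N,\ \hat Xe_i],\epsilon)$ is at most $r$ for $i\in T$ and exceeds $r$ for $i\notin T$. Hence $\hat T=T$ and $\hat k=k$.

*The aliased inverse.* Write $\hat N_0=\hat N[\mathcal I,\mathcal J]$ and $N_0=N[\mathcal I,\mathcal J]$, and let $\varsigma$ be the least singular value of $\hat N_0$. We have $\hat N=L_1\hat N_0L_2+Z$, where
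$$L_1=\hat N[:,\mathcal J]\hat N_0^{-1},\qquad L_2=\hat N_0^{-1}\hat N[\mathcal I,:].$$
By Cramer's rule and step 4 of Algorithm 1, the entries of $L_1$ and $L_2$ have modulus at most two. Replacing $\hat N_0$ by a nearest singular matrix gives
$$\gamma\le d_{r-1}(N)\le4r\varsigma+\|Z\|_\infty+\epsilon\le4r\varsigma+\gamma/2.$$
Thus $\|\hat N_0^{-1}\|\le8r/\gamma$. Since $\|\hat N_0-N_0\|\le r\epsilon\le\gamma/(18r)$, we also have $\|N_0^{-1}\|\le16r/\gamma$.

As $N$ has rank $r$, the matrix $N_0^{-1}$ padded with zeros is a generalized inverse of $N$. By (3),
$$F_D=X[T,\mathcal J]\,N_0^{-1}\,Y[\mathcal I,T].$$
An entry of $\hat F_l-F_D(f_l)$ therefore has the form
$$(\hat v-v)^\top\hat N_0^{-1}\hat w+v^\top\hat N_0^{-1}(\hat w-w)+v^\top\hat N_0^{-1}(N_0-\hat N_0)N_0^{-1}w.$$
Here $\|v\|,\|w\|\le\sqrt r\sigma$ and $\|\hat v-v\|,\|\hat w-w\|\le\sqrt r\epsilon$. Comparing $[N,\ Xe_i]$ with $[N,\ 0]$ shows that $\gamma\le\sigma$, and so $\|\hat w\|\le2\sqrt r\sigma$. The three terms are at most
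$$16r^2\sigma\epsilon/\gamma,\qquad 8r^2\sigma\epsilon/\gamma,\qquad 128r^4\sigma^2\epsilon/\gamma^2,$$
and their sum is at most $\bar\epsilon$.

*Edges.* The true $D$ is feasible in step 4 of Algorithm 2. Every feasible $D'$ satisfies $\max_l\|F_{D'}(f_l)-F_D(f_l)\|_\infty\le2\lambda<\mu$, so it contains all edges of $\mathcal E$. A feasible $D'$ with the fewest edges thus has edge set $\mathcal E$. ∎

*Proof of Theorem 5.* By Lemma 4, there is a first-order autoregression on $r+1$ nodes, with $s$ marked nodes, that satisfies Lemma 4(ii) at every $f_l$. Let $x$ consist of $m=\lfloor p/(r+1)\rfloor$ independent copies of it, padded with unit white noise. Under hypothesis $h\in[m]$, obtain $y$ by adding $\delta I_s$ to the IPSD on the marked nodes of copy $h$. For small $\delta>0$, all these PSDs are analytic and uniformly bounded on a fixed annulus in $z$. So (A1)–(A3) hold with constants independent of $p$ and $\delta$.

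By (4), $N/\delta\to k^{-1}W_xW_x^H$ as $\delta\to0$. For $i\notin T$, restrict $[N/\delta,\ Xe_i]$ to the rows and columns of copy $h$, together with row $i$ and the last column. This submatrix converges to a matrix of rank $r+1$. Only finitely many such submatrices occur, independently of $p$. For small $\delta$, scaling the columns therefore gives
$$d_r([N,\ Xe_i])\ge\delta\,d_r([N/\delta,\ Xe_i])\ge c_1\delta.$$
Take $\delta=\gamma_0/c_1$.

Let $\Sigma_1$ and $\Sigma_0$ be the covariance matrices of the $n$ recorded samples of one copy, with and without the change. The PSDs satisfy $(1-C_1\delta)S_x\preceq S_y\preceq S_x$, so
$$(1-C_1\delta)\Sigma_0\preceq\Sigma_1\preceq\Sigma_0.$$
The Kullback–Leibler divergence from each hypothesis to the model with no change is therefore at most $C_2n\delta^2$. By Fano's inequality, the average error probability is at least
$$1-\frac{C_2n\delta^2+\ln2}{\ln m}.$$
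This is at least $1/2$ when $c$ is small and $p_0$ is large. ∎
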